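# From Plausible Deniability to Differential Privacy When a Black-Box Retriever Picks the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

PD-RAG releases an answer when several disjoint document groups could have produced it. Its privacy proof uses a random partition, which breaks up evidence that spans several documents. We ask what privacy costs when the retriever picks the groups. Our retriever is a black box that, given any subset of the corpus, returns its best *bundle* of at most $r$ documents. A mechanism makes at most $q$ calls. It must release an answer on which all bundles agree, provided that $k$ of them are disjoint.

Exhibiting $K$ disjoint explanations takes only $K$ calls once $k\ge rK$. Differential privacy costs far more. Let $t=\varepsilon^{-1}\ln(1/\delta)$, where $\varepsilon\le1$ and $\delta\le\varepsilon^2$ is small. Assume at least $1/\delta$ possible answers and a large $r\ge t^4$. If privacy must hold for every language model, the optimal value of $\max\{k,q\}$ is $r^{\Theta(t)}$. If it need only hold when every bundle gives the same answer, the optimum is $r^{\Theta(\sqrt t)}$. A new privacy test, **PD-Peel**, attains the second bound.

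## 1 Introduction

Bao, Jin, Bindschaedler and Cai [1] base private retrieval-augmented generation (RAG) on a simple principle: an answer with many disjoint explanations does not depend on any one document. Their mechanism, PD-RAG, splits the retrieved documents at random into $m$ groups, counts the groups that explain a candidate answer, and compares a noisy count with a threshold. Replacing a document changes one group, and differential privacy (DP) follows.

This works when a few arbitrary relevant documents suffice. Some answers need a particular combination, such as a chain of records linking two people. A chain of $r$ documents lands in a given random group with probability about $m^{-r}$. A corpus can therefore hold many disjoint explanations while no group holds any.

The obvious repair is to let the retriever form the groups: retrieve the best chain, remove it, and repeat. We call this *peeling*. It finds disjoint explanations quickly, but it is unstable. Suppose the chains are $\{d_1,d_2\},\{d_2,d_3\},\dots$ in that order, and they give answers $y$ and $y'$ alternately. Peeling sees only $y$. If $d_1$ is replaced by an irrelevant document, peeling sees only $y'$.

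Can a better mechanism turn such explanations into DP with polynomially many calls? For general black-box retrievers we show that it cannot, and we determine the cost.

Table 1: **Cost of releasing an answer**, with $t=\varepsilon^{-1}\ln(1/\delta)$. The lower bounds assume the parameter range of Section 3.1 and a large $r\ge t^4$.

| Guarantee | Method | Disjoint bundles $k$ | Calls $q$ | Lower bound on $\max\{k,q\}$ |
|---|---|---|---|---|
| $K$ disjoint explanations | Peeling | $rK$ | $K$ | |
| DP, any model | Random partition | $t^{O(r)}$ | $O(t)$ | $r^{\Omega(t)}$ |
| DP, any model | Search tree | $O(t)$ | $r^{O(t)}$ | $r^{\Omega(t)}$ |
| DP, single answer | **PD-Peel** | $r^{O(\sqrt t)}$ | $r^{O(\sqrt t)}$ | $r^{\Omega(\sqrt t)}$ |

Under the assumptions of Table 1, our contributions are:

- We separate plausible deniability from DP. With an arbitrary language model, DP needs $r^{\Omega(t)}$ calls even when $r^{ct}$ disjoint explanations are promised, for a small constant $c>0$.
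- We give PD-Peel for pipelines whose bundles all yield one answer. It lowers the exponent from $t$ to $\sqrt t$.
- We prove that the square root is optimal. Every mechanism for this case satisfies $(1+\log_r k)(1+\log_r q)=\Omega(t)$. PD-Peel matches this tradeoff from $k=r^{O(1)}$ to $k=r^{\Theta(\sqrt t)}$.

## 2 Background and Related Work

**Differential Privacy.** As in [1], two corpora are neighbors if one arises from the other by substituting a document.

**Definition 1** ([8])**.** *A mechanism $\mathcal F$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal F(D)\in E]\le e^\varepsilon\Pr[\mathcal F(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.*

Applying the definition $s$ times shows that corpora $s$ substitutions apart satisfy

$$\Pr[\mathcal F(D)\in E]\le e^{\varepsilon s}\big(\Pr[\mathcal F(D')\in E]+s\delta\big).\tag{1}$$

**Plausible Deniability.** Bindschaedler, Shokri and Gunter [2] obtained DP by randomizing a threshold on the number of plausible seed records. In [1] the alternatives are the parts of a random partition. Zhang [19] notes that grouping by rank would not guarantee that only one group changes. Our lower bounds cover every way of forming groups through the retriever, and every test.

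**Privatizing Black Boxes.** Sample-and-aggregate [14] evaluates a function on disjoint parts of the data. Propose-test-release [7], the shifted inverse mechanism [9] and TAHOE [12] examine nearby datasets.

The closest work concerns the number of evaluations. Linder, Raskhodnikova, Smith and Steinke [13] prove that general privacy wrappers need exponentially many. Steinke and Steinke [15] give a near-optimal tradeoff between evaluations and statistical efficiency. Brown, Linder, Majid and Singhal [4] give algorithms and lower bounds for monotone functions.

In all three papers the oracle returns only a value. The lower bound of [15] also becomes trivial once the data split into about $t$ sufficient samples. Our oracle returns a small witness along with the value, and our bounds hold with superpolynomially many disjoint witnesses. We know of no earlier bound for such oracles.

**Privatizing Approximation Algorithms.** Blocki et al. [3] and Tětek [17] privatize approximation algorithms whose error can be tuned toward zero. Peeling has a fixed approximation factor $r$, so their transformations do not apply to it.

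**Borrowed Tools.** At a single threshold, the score of PD-Peel is the covering statistic of [15], which builds on [9, 13]. The new step is to sum many thresholds without increasing the sensitivity. Our lower bounds use hidden random subsets, as in submodular query complexity [16], and the familiar instability of matchings along alternating paths (see [18]). The tree of hidden sets and its iteration are new to our knowledge.

## 3 Plausible Deniability with Retrieved Groups

### 3.1 Setup and Problem Statement

**RAG system.** Fix the user's question, a finite universe $U$ of documents, and a finite set $\Omega$ of answers.

**Definition 2** (Pipeline)**.** *A pipeline of width $r\ge2$ consists of a totally ordered family of nonempty subsets of $U$ of size at most $r$, called **bundles**, and a map $\mathcal M$ from bundles to $\Omega$. A **call** on a set $S$ returns the first bundle $G\subseteq S$ together with $\mathcal M(G)$, or $\perp$ if there is none. The pipeline is **single-answer** if $\mathcal M$ is constant.*

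The order is the retriever's ranking, and $\mathcal M$ is the language model with its decoding seed fixed. For example, the bundles may be short paths between two entities. Single-answer pipelines describe sound derivations of one correct answer, where the only issue is whether that answer may be released.

Write $\nu(S)$ for the largest number of disjoint bundles in $S$.

**Definition 3** (Mechanism)**.** *A **$(k,q)$-mechanism** receives a corpus $D\subseteq U$ and learns about the pipeline only through at most $q$ adaptive calls on subsets of $D$. Whenever $\nu(D)\ge k$ and all bundles in $D$ have answer $y$, it outputs $y$ with probability at least $2/3$.*

This utility requirement is weak, which strengthens the lower bounds. An output of $\perp$ can be replaced by a data-independent fallback.

**Threat model.** The adversary knows the pipeline and sees the output. We require DP either for every pipeline of width $r$, or for every single-answer pipeline of width $r$.

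**Parameters.** Throughout, $0<\varepsilon\le1$, $0<\delta\le\min\{\varepsilon^2,\delta_0\}$ and $|\Omega|\ge1/\delta$, where $\delta_0$ is a small absolute constant. We put $t=\varepsilon^{-1}\ln(1/\delta)$. All implied constants are absolute.

### 3.2 Privacy Testing and Peeling

**Privacy testing.** We use a standard truncated geometric threshold (see [6]). Put
$$h=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil,\qquad K=2h+1\le7t.$$
Draw $Z\in\{-h,\dots,h\}$ with $\Pr[Z=z]\propto e^{-\varepsilon|z|}$. Given an integer score $\tau\ge0$, the test $\mathrm{Release}(y,\tau)$ outputs $y$ if $\tau+Z>h$, and $\perp$ otherwise. It never passes when $\tau=0$, so $y$ need not be defined then. It always passes when $\tau\ge K$.

**Lemma 1.** *Suppose $|\tau-\tau'|\le1$, and $y=y'$ whenever both scores are positive. Then $\mathrm{Release}(y,\tau)$ and $\mathrm{Release}(y',\tau')$ satisfy the $(\varepsilon,\delta/2)$-DP inequality.*

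**Random groups.** Assign the documents independently to $m=2K$ groups and make one call on each. Score the most frequent answer by its number of votes in excess of $K$, or zero if there is no excess. Lemma 1 gives privacy. If $\nu(D)\ge m^r\ln(3m)$, every group contains a bundle with probability at least $2/3$. This is the second row of Table 1.

**Retrieved groups.** If peeling a set $S$ ends after $g$ bundles, their union has at most $rg$ documents and meets every bundle in $S$. Hence

$$\nu(S)/r\le g\le\nu(S).\tag{2}$$

In particular, $K$ calls produce $K$ disjoint explanations whenever $\nu(D)\ge rK$.

### 3.3 The PD-Peel Algorithm

Algorithm 1 has one tuning parameter, an integer $1\le s\le t$. It uses
$$m=4rs,\qquad L=\Big\lceil\frac{K}{s+1}\Big\rceil,\qquad \theta_1=1+\big\lceil8s\ln(4er)+8\ln(2/\delta)\big\rceil,\qquad\theta_{\ell+1}=4r\,\theta_\ell .$$

---

**Algorithm 1** PD-Peel

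**Input:** Corpus $D$; a single-answer pipeline; parameter $s$

**Output:** The answer, or $\perp$

1. Assign each document independently to a uniform group in $[m]$.
2. For each $I\subseteq[m]$ of size $s$, remove the groups in $I$ and peel what remains. Stop at $\perp$ or after $\theta_L$ bundles. Let $g_I$ be the number of bundles found.
3. For $\ell=1,\dots,L$, let $\tau_\ell$ be the least size of a set $X\subseteq[m]$ such that every $I\supseteq X$ has $g_I<\theta_\ell$.
4. Let $y$ be the answer seen in the calls, if any. Return $\mathrm{Release}(y,\tau_1+\dots+\tau_L)$.

---

**Leaving groups out.** Each run discards only a $1/(4r)$ fraction of the groups, so most bundles survive. There are at most $(4er)^s$ runs, whatever the size of the corpus.

**One threshold.** The score $\tau_\ell$ is the number of groups needed to touch every run that reached $\theta_\ell$. It has sensitivity one, however erratically peeling behaves. It is $0$ if no run reaches $\theta_\ell$, and $s+1$ if all do. With only one threshold, reaching score $K$ would require $s\ge K-1$.

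**Many thresholds.** Peeling is unstable, but by Eq. (2) its count is correct within a factor $r$. With high probability all runs therefore agree about every threshold but one. The sum of the scores then has range $L(s+1)$ and still has sensitivity one. Each extra factor $4r$ of redundancy in the corpus buys $s+1$ units of score, and balancing $L$ against $s$ gives the square root.

### 3.4 Privacy Analysis

**Theorem 1** (PD-Peel)**.** *For every $r\ge2$ and integer $1\le s\le t$, Algorithm 1 is $(\varepsilon,\delta)$-DP on every single-answer pipeline of width $r$. It is a $(k,q)$-mechanism with*
$$k=2r\theta_L=t\cdot r^{O(t/s)},\qquad q\le(4er)^s\theta_L=r^{O(s+t/s)}.$$
*For $s=\lceil\sqrt t\rceil$, both are $r^{O(\sqrt t)}$.*

When bundles can disagree, known tools give a more expensive mechanism. It combines the stable subsets of [12] with the bounded search tree for hitting sets [5].

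**Proposition 2** (Arbitrary Answers)**.** *For every $r\ge2$, there is a $(2K+1,\,r^{2K+1})$-mechanism that is $(\varepsilon,\delta)$-DP on every pipeline of width $r$.*

Both results are proved in Appendix A.

## 4 Lower Bounds

### 4.1 Setup

The alternating path of Section 1 defeats peeling, but a mechanism could expose it by deleting $d_1$ itself. We build a version that cannot be exposed with few calls.

Each pair on the path becomes a *block* of $r$ documents, whose bundles are its large subsets. The blocks form a tree whose layers alternate between two types, $A$ and $B$. Each block shares a hidden random *guard* with its parent, and its bundles must contain most of that guard.

To get past a block, a mechanism must delete many of its documents. Since it cannot locate the children's guards, it disables the children as well. It therefore sees only type $A$.

The root has a small guard of $s$ documents. Replacing these disables the root, and the mechanism then sees only type $B$. So $s$ substitutions exchange one large visible family of disjoint explanations for another.

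### 4.2 Main Results: Redundancy–Query Tradeoff

Let $r_0$ be a large absolute constant, and put $u=\min\{t,r^{1/4}\}$.

**Theorem 3** (Arbitrary Answers)**.** *Let $r\ge r_0$. Every $(k,q)$-mechanism that is $(\varepsilon,\delta)$-DP on all pipelines of width $r$ satisfies*
$$\max\{k,q\}\ge r^{u/100}.$$

For this theorem we give the two types different answers. For the next, they have the same answer, but type $B$ has one layer fewer. One exchange divides the number of visible explanations by $r^{\Omega(1)}$, and we repeat until none are left.

**Theorem 4** (Single Answer)**.** *Let $r\ge r_0$. Every $(k,q)$-mechanism that is $(\varepsilon,\delta)$-DP on all single-answer pipelines of width $r$ satisfies*
$$(1+\log_r k)(1+\log_r q)\ge u/600.$$

The proofs are in Appendix B. They use corpora of at most $4r^2k$ documents. Together with Section 3.4 they give the following.

**Corollary 5.** *Let $r\ge\max\{t^4,r_0\}$. The least achievable $\max\{k,q\}$ is $r^{\Theta(t)}$ for arbitrary pipelines and $r^{\Theta(\sqrt t)}$ for single-answer pipelines. For every integer $s\in[\sqrt t,t]$, PD-Peel has $\log_rk=O(t/s)$ and $\log_rq=O(s)$, and so meets Theorem 4 up to a constant factor.*

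For constant $\varepsilon$ and $r=\lceil t^4\rceil$, the first cost is superpolynomial in $1/\delta$. The second is $(1/\delta)^{o(1)}$, but still superpolynomial in $r$ and $t$.

### 4.3 Which Assumptions Matter

**Deletions versus prices.** Suppose the retriever accepts a price for each document and returns the cheapest bundle. This is a separation oracle for the linear program
$$\min\Big\{\sum_{d\in D}x_d:\ x\ge0,\ \sum_{d\in G}x_d\ge1\text{ for all bundles }G\subseteq D\Big\},$$
so polynomially many calls in $|D|$ compute its value [10]. The value has sensitivity one, is at least $\nu(D)$, and vanishes when there are no bundles. Using its integer part in Lemma 1 handles single-answer pipelines with $k=K$. Theorem 4 is therefore a property of the deletion interface.

**Joint versus sequential retrieval.** Suppose the retriever takes $r$ documents one at a time without backtracking, each the best available under a ranking determined by the earlier ones. On one of $m$ random groups it skips at most $r(m-1)$ documents of the corpus in expectation. It behaves as if only those had been deleted. By Markov's inequality, an answer that survives any $10rm$ deletions is produced by each group with probability at least $9/10$. Random groups thus suit such retrievers. The lower bounds rely on bundles being ranked as wholes.

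## 5 Conclusion

When groups come from a random partition, a noisy threshold turns plausible deniability into differential privacy. When a black-box retriever picks large bundles, disjoint explanations remain easy to find, but the conversion has superpolynomial cost. In the range of Corollary 5, the exponent of $r$ is linear in $\varepsilon^{-1}\ln(1/\delta)$ for arbitrary answers, and is its square root for a single answer.

**Limitations and future work.** We report no experiments. The lower bounds are asymptotic and say nothing about two- or three-document questions. The optimal cost for $r<t^4$ remains open. We count calls in the worst case, and expected cost may behave differently. The privacy of PD-Peel relies on the single-answer promise and on a retriever that finds a bundle whenever one exists. It would be useful to know whether prices also give a polynomial mechanism for arbitrary answers.

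# A Privacy Analysis and Upper Bounds

In this appendix, $D=D_0\cup\{d\}$ and $D'=D_0\cup\{d'\}$ are neighbors.

## A.1 The Release Test

*Proof of Lemma 1.* If $\tau=\tau'$, the noisy scores have the same law. Otherwise,
$$\Pr[\tau+Z=v]\le e^\varepsilon\Pr[\tau'+Z=v]$$
for all $v$ except one endpoint, which has probability at most $e^{-\varepsilon h}\le\delta/2$.

If a score is zero, its test never passes, so its answer may be taken equal to the other one. The two outputs are then the same function of the noisy scores. $\square$

## A.2 Proof of Theorem 1

**Lemma 2.** *Let $\nu(S)\ge\theta_1-1$. With probability at least $1-\delta/2$ over the groups, removing any $s$ groups from $S$ leaves at least $\nu(S)/2$ disjoint bundles.*

*Proof.* Fix $\nu(S)$ disjoint bundles in $S$ and a set $I$ of $s$ groups. Each bundle meets these groups with probability at most $rs/m=1/4$. These events are independent because the bundles are disjoint. By Hoeffding's inequality, more than half of them occur with probability at most $e^{-\nu(S)/8}$. There are $\binom ms\le(4er)^s$ choices of $I$, and $(4er)^se^{-(\theta_1-1)/8}\le\delta/2$. $\square$

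**Privacy.** Couple the assignments so that they agree on $D_0$ and put $d$ and $d'$ in the same group $j$. Primes denote quantities computed on $D'$.

If $j\in I$, the two runs peel the same set, so $g_I=g'_I$. Let $X$ attain $\tau_\ell$. Every $I\supseteq X\cup\{j\}$ has $g'_I=g_I<\theta_\ell$, so $\tau'_\ell\le\tau_\ell+1$. By symmetry,

$$|\tau_\ell-\tau'_\ell|\le1\quad\text{for every }\ell.\tag{3}$$

If no run reaches $\theta_\ell$, then $X=\varnothing$ qualifies and $\tau_\ell=0$. If every run does, then exactly the sets of size greater than $s$ qualify, and $\tau_\ell=s+1$.

Put $\nu_0=\nu(D_0)$, so that $\nu(D),\nu(D')\le\nu_0+1$.

*Case 1: $\nu_0+1<\theta_1$.* All scores are zero and both outputs are $\perp$.

*Case 2: $\nu_0+1\ge\theta_1$.* Suppose the event of Lemma 2 holds for $D_0$. By Eq. (2), every run on either corpus would find between $\nu_0/(2r)$ and $\nu_0+1\le2\nu_0$ bundles if it were not stopped early. Therefore:

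- if $\theta_\ell\le\nu_0/(2r)$, then $\tau_\ell=\tau'_\ell=s+1$;
- if $\theta_\ell>2\nu_0$, then $\tau_\ell=\tau'_\ell=0$.

Consecutive thresholds have ratio $4r$, so at most one lies in $(\nu_0/(2r),\,2\nu_0]$. By Eq. (3), the total scores differ by at most one.

A positive score means that some call returned a bundle, and the pipeline has only one answer. So Lemma 1 applies to each such assignment. Averaging over assignments and adding the failure probability $\delta/2$ proves $(\varepsilon,\delta)$-DP.

**Utility.** Let $\nu(D)\ge2r\theta_L$. By Lemma 2 and Eq. (2), every run reaches $\theta_L$ with probability at least $1-\delta/2$. The score is then $L(s+1)\ge K$, and the answer is released.

**Cost.** Each of the at most $(4er)^s$ runs makes at most $\theta_L$ calls. Since $\theta_1=O(t\ln r)$ and $L-1\le7t/s$, we have $\theta_L=t\cdot r^{O(t/s)}$. Finally, $s+t/s\ge2\sqrt t$ gives $t=r^{O(s+t/s)}$. $\square$

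## A.3 Proof of Proposition 2

**Calls.** Build a tree whose nodes are deletion sets, with root $\varnothing$. At a node $Y$, make a call on $D\setminus Y$. If it returns a bundle $G$ and $|Y|<2K$, give $Y$ the children $Y\cup\{v\}$ for $v\in G$. The tree has at most $r^{2K+1}$ nodes.

These calls determine the result on $D\setminus X$ for every $|X|\le2K$. Start at the root and maintain $Y\subseteq X$. If the call at $Y$ returns $\perp$, or a bundle disjoint from $X$, the result on $D\setminus X$ is the same. Otherwise move to a child contained in $X$. This stops within $|X|$ steps.

**Score.** Say that $X\subseteq D$ *settles $D$ on $y\in\Omega$* if $|X|\le K$ and the call on $D\setminus X'$ gives answer $y$ whenever $X\subseteq X'\subseteq D$ and $|X'|\le2K$. Any two settling sets give the same answer, as their union shows. Let $\sigma(D)$ be the least size of a settling set, or $K$ if there is none. Output $\mathrm{Release}(y,K-\sigma(D))$.

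**Privacy.** Suppose $X$ settles $D$ on $y$ and $|X|<K$. If $X'\subseteq D'$ contains $(X\setminus\{d\})\cup\{d'\}$, then
$$D'\setminus X'=D\setminus\big((X'\setminus\{d'\})\cup\{d\}\big).$$
The set deleted on the right contains $X$ and has size $|X'|$. So $(X\setminus\{d\})\cup\{d'\}$ settles $D'$ on $y$. By symmetry, the scores differ by at most one, and the answers agree when both scores are positive. Lemma 1 applies.

**Utility.** If $\nu(D)>2K$ and all bundles in $D$ agree, the empty set settles $D$ and the score is $K$. $\square$

# B Proofs of the Lower Bounds

## B.1 Setup and Plain Instances

We take $\delta_0$ small and $r_0$ large enough for the estimates below. In particular $u\ge20$. Put $\xi=r^{-u}$. Since $\varepsilon\ge\sqrt\delta$, we have $t\le\delta^{-1/2}\ln(1/\delta)$. Hence every $1\le x\le u/4$ satisfies

$$e^{\varepsilon x}\big((1+x)\delta+x\xi\big)\le(1+t)\delta^{3/4}+u(e/r)^u<\tfrac13.\tag{4}$$

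Fix integers $1\le J,s\le u$ and define
$$b=\lfloor r^{1/10}\rfloor,\qquad w=\Big\lfloor\frac r{2b}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac r{2Jb}\Big\rfloor,\qquad\mu=\frac{\Delta w}{r},\qquad N=4rb^{J-1}.$$
For large $r$ we have $b\ge r^{1/11}$, $s\le w$ and $\mu\ge r/(16Jb^2)$. Using $J\le u\le r^{1/4}$,

$$\frac{\mu}{24J}\ge\frac{r^{0.8}}{384J^2}\ge\frac{u\,r^{0.05}}{384}\ge3u\ln r.\tag{5}$$

Let $U$ be an ordered set of $2N$ documents.

For $0\le j\le J$, the random **plain instance** $W_j$ is defined as follows.

- The corpus is a uniform $N$-subset of $U$.
- There are $j$ layers, and layer $i$ has $b^{i-1}$ numbered blocks. The blocks are uniformly random, pairwise disjoint $r$-subsets of the corpus.
- A block in layer $i$ has *grade* $\lambda=J+j+2-2i$. Its bundles are all its subsets of size $r-\lambda\Delta$.
- Bundles are ordered by layer, then by block number, then lexicographically.

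All grades lie in $[2,2J]$, so $\lambda\Delta\le r/b$. A block $P$ of grade $\lambda$ has a bundle inside $S$ exactly when $|P\setminus S|\le\lambda\Delta$. The instance $W_0$ has no bundles, and $W_J$ has at least $b^{J-1}$ disjoint ones.

## B.2 The Hybrid Instance

For $1\le j\le J$, the hybrid $H_j$ has layers
$$A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ B_{j-1},\ A_j,$$
in this order. Layer $A_i$ has the block count and grade of layer $i$ of $W_j$. Layer $B_i$ has those of layer $i$ of $W_{j-1}$. The grade thus falls by exactly one from each layer to the next.

**Tree.** The root is the block of $A_1$. For $i<j$, each block of $A_i$ has one child in $B_i$, and each block of $B_i$ has $b$ children in $A_{i+1}$.

**Guards.** First lay out the blocks on a fixed template of documents. Each non-root block shares exactly $w$ documents with its parent, and these form its guard. The root's guard consists of $s$ of its documents that lie in no other block. Guards are pairwise disjoint, and there are no other overlaps. This is possible because a block contains at most $b+1$ guards and $(b+1)w\le r$. Blocks of the same type are disjoint.

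There are at most $4b^{J-1}$ blocks. Pad the template to $N$ documents, add $s$ spare documents, and map all of them into $U$ by a uniformly random injection. Let $D$ be the image of the first $N$ documents. Obtain $D'$ from $D$ by replacing the root's guard with the spares.

**Bundles.** The bundles of a block with grade $\lambda$ and guard $O$ are its subsets $G$ of size $r-\lambda\Delta$ that satisfy the *guard condition*
$$G\cap O\ne\varnothing\ \ \text{at the root},\qquad |O\setminus G|\le(\lambda+\tfrac12)\mu\ \ \text{elsewhere}.$$
They are ordered by layer, block number and lexicographic order, as before. Each has more than $w$ documents and so belongs to only one block. Bundles of type $A$ have answer $y$, and those of type $B$ have answer $y'$. These answers are chosen independently of the injection.

**Plain views.** The *plain view of $D$* keeps the $A$-blocks and forgets the $B$-blocks and all guard conditions. It has the law of $W_j$, with answer $y$. The *plain view of $D'$* keeps the $B$-blocks instead. It has the law of $W_{j-1}$, with answer $y'$.

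Conditional on either view, each guard inside a kept block is a uniform subset of that block of the prescribed size. Indeed, permuting the template documents of a kept block changes neither the view nor the law of the injection.

## B.3 Indistinguishability

**Lemma 3.** *Consider a mechanism making at most $q\le r^u$ calls. Condition on its coins, on $y,y'$, and on the plain view of its input corpus. Its run on $H_j$ equals its run on that view with probability at least $1-qb^{-s}-\xi$ for input $D$, and at least $1-\xi$ for input $D'$.*

*Proof.* The conditioning fixes all calls of the plain run. Call one of its sets $S$ *bad* if either of the following holds.

**(a)** The plain call returns a bundle that violates the guard condition of its block.

**(b)** Some kept block $P$, of grade $\lambda+1$, has $|P\setminus S|>(\lambda+1)\Delta$, while the guard $O$ of one of its children has $|O\setminus S|\le(\lambda+\frac12)\mu$.

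*If $S$ is not bad, the two calls agree.* Consider any block of $H_j$ that precedes the block returned by the plain call. If that call returns $\perp$, consider any block at all. We show that this block has no hybrid bundle inside $S$.

- If it is kept, it has no plain bundle inside $S$, and hence no hybrid one.
- If it is the forgotten root, the input is $D'$, and $S$ misses its guard.
- Any other forgotten block has a kept parent. The parent comes earlier, so it has no plain bundle inside $S$. Since (b) fails, $|O\setminus S|>(\lambda+\frac12)\mu$, and no subset of $S$ meets the guard condition.

If the plain call returns $G$, then $G$ is a hybrid bundle because (a) fails. It is the first plain bundle of its block inside $S$, so it is also the first hybrid one. The calls therefore agree. By induction, the whole runs agree if no call is bad.

*Bad calls are unlikely.* We use the Chernoff bounds for sampling without replacement [11]. If $X$ is hypergeometric with mean $M$ and $0<\gamma\le1$, then
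$$\Pr[X\ge(1+\gamma)M]\le e^{-\gamma^2M/3},\qquad\Pr[X\le(1-\gamma)M]\le e^{-\gamma^2M/2}.$$

For (a), the returned bundle $G$ omits a fixed set of $\lambda\Delta$ documents from its block. If the block is the root, its guard lies inside that set with probability at most $(\lambda\Delta/r)^s\le b^{-s}$. This case arises only on input $D$. For any other block, $|O\setminus G|$ is hypergeometric with mean $\lambda\mu$. Taking $\gamma=1/(2\lambda)$ bounds the probability by $e^{-\mu/(12\lambda)}$.

For (b), fix a parent $P$ with $|P\setminus S|>(\lambda+1)\Delta$ and one of its children. Choose $T\subseteq P\setminus S$ of size $(\lambda+1)\Delta$. Then $|O\setminus S|\ge|O\cap T|$, which is hypergeometric with mean $(\lambda+1)\mu$. Taking $\gamma=1/(2\lambda+2)$ bounds the probability by $e^{-\mu/(8(\lambda+1))}$.

All grades are at most $2J$. By Eq. (5), each event other than the root event has probability at most $r^{-3u}$. Each call has at most $4b^{J-1}\le r^u$ such events, and there are at most $r^u$ calls. Their total probability is at most $\xi$. The root events add at most $qb^{-s}$. $\square$

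Let $y$ be uniform in $\Omega$. Let $p$ and $p'$ be the probabilities of outputting $y$ on the plain views of $D$ and $D'$, and put $\eta=qb^{-s}+\xi$.

Lemma 3 holds conditionally on the plain run. So on $H_j$, the probability of outputting $y$ is at least $(1-\eta)p$ for input $D$ and at most $p'+\xi$ for input $D'$. If the mechanism is DP on every realization of $H_j$, averaging Eq. (1) gives

$$(1-\eta)\,p\le e^{\varepsilon s}\,(p'+\xi+s\delta).\tag{6}$$

The larger error $\eta$ enters only as a factor. This is what allows Eq. (6) to be iterated even when $\eta$ is much larger than $\delta$.

## B.4 Arbitrary Answers (Theorem 3)

Suppose $k,q<r^{u/100}$. Take
$$J=1+\lceil\log_bk\rceil,\qquad s=\lfloor u/4\rfloor.$$
Then $J\le2+11u/100\le u$ and $s\ge u/5$, so
$$\eta\le r^{u/100-u/55}+\xi\le\tfrac12 .$$
Also $k\le b^{J-1}\le bk$, which gives $N\le4r^2k$.

Use $H_J$ with $y$ uniform and $y'$ fixed. The plain view of $D$ has at least $k$ disjoint bundles, and all its bundles have answer $y$. Thus $p\ge2/3$. The plain view of $D'$ is independent of $y$, so $p'\le1/|\Omega|\le\delta$. Equation (6) gives
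$$\tfrac13\le e^{\varepsilon s}\big((1+s)\delta+\xi\big),$$
contradicting Eq. (4) with $x=s$. $\square$

## B.5 Single Answer (Theorem 4)

Suppose $(1+\log_rk)(1+\log_rq)<u/600$. Take
$$J=1+\lceil\log_bk\rceil\le11(1+\log_rk),\qquad s=\lceil\log_b(rq)\rceil\le12(1+\log_rq).$$
Then $Js\le u/4$ and $q\le r^u$, so Lemma 3 applies. Moreover $\eta\le2/r$, and hence $(1-\eta)^J\ge1-2u/r\ge1/2$.

Let $a_j$ be the probability of outputting $y$ on $W_j$, when every bundle has answer $y$ and $y$ is uniform in $\Omega$. Utility gives $a_J\ge2/3$. Since $W_0$ reveals nothing about $y$, we have $a_0\le\delta$.

With $y'=y$, each $H_j$ is a single-answer pipeline. Equation (6) therefore gives
$$a_j\le\frac{e^{\varepsilon s}}{1-\eta}\,(a_{j-1}+\xi+s\delta)\qquad(1\le j\le J).$$
Iterating, and applying Eq. (4) with $x=Js$,
$$a_J\le2e^{\varepsilon Js}\big((1+Js)\delta+J\xi\big)<\tfrac23 .$$
This contradicts $a_J\ge2/3$. $\square$
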